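# Membership Queries Do Not Help in Learning Functions with Small $L_1$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kushilevitz and Mansour showed that a boolean function whose Fourier coefficients have polynomial $L_1$ norm can be learned in polynomial time, with membership queries, under the *uniform* distribution. We show that no such algorithm exists for *arbitrary* distributions, assuming that learning parity with constant noise is hard. The hypothesis may be any circuit.

The result holds even for *disjoint* unions of polynomially many affine subspaces of $GF(2)^n$, although disjoint unions of subcubes are learnable in the same model. It therefore also holds for depth-3 arithmetic circuits over $GF(2)$. Assuming only that one-way functions exist, we show that functions of polynomial $L_1$ norm are learnable with membership queries only if they are learnable without them.

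The main tool is unconditional. We construct a random boolean function that accepts every matrix of rank at most one and accepts each other matrix with probability at most $\varepsilon$. Its $L_1$ norm is $2^{O(\log^{12/13}(1/\varepsilon))}$, which is *subpolynomial* in $1/\varepsilon$. Decision trees with linear operations need size $\varepsilon^{-\Omega(1)}$ for this task.

## 1 Introduction

The algorithm of Kushilevitz and Mansour [KM93] learns a boolean function $f$ in time polynomial in the number of variables and in $L_1(f)$, the sum of the absolute values of its Fourier coefficients. It uses membership queries, and its error is measured under the uniform distribution. The class $\mathcal F=\{f: L_1(f)\le poly(n)\}$ contains decision trees of polynomial size, even when their nodes test parities, and it contains disjoint DNF formulas of polynomial size.

For several classes in and around $\mathcal F$, the uniform distribution soon turned out to be unnecessary. Ordinary decision trees [Bsh95], sparse polynomials [SS96] and disjoint DNF formulas [BBB+00] can all be learned with membership queries under every distribution. It is natural to ask whether a small $L_1$ norm is by itself enough for such an algorithm.

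We give a negative answer, under the standard assumption that learning parity with noise (LPN) is hard. The hard functions take the value $-1$ on a disjoint union of polynomially many affine subspaces. In other words, they are disjoint DNF formulas in which parities take the place of variables. Under the uniform distribution, replacing variables by parities costs the learner nothing. Under arbitrary distributions, it turns a learnable class into a hard one.

The difficulty is to make the queries useless. The known method, due to Angluin and Kharitonov [AK95], attaches a digital signature to each example and lets the target function reject every input that is not properly signed. For us, verifying a signature comes down to linear equations together with one nonlinear condition, namely that a certain matrix has rank one. The exact test for this condition has exponential $L_1$ norm [GHR25]. A randomized test with error $\varepsilon$, obtained by repetition, has norm $\varepsilon^{-O(1)}$. That bound is of no use, because the learner may run for an arbitrary polynomial in the norm, which is long enough to find an input on which the test errs. We need a test whose error is smaller than every inverse polynomial in its own norm.

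The proof has three parts.

- *The rank-one filter.* We construct a random boolean function on matrices that accepts all matrices of rank at most one, and accepts any fixed matrix of higher rank with probability at most $\varepsilon$. The rejected set is always a disjoint union of $2^{O(\log^{12/13}(1/\varepsilon))}$ affine subspaces, whatever the size of the matrices (Theorem 3.6). This is the main new ingredient.
- *Elimination of queries.* Using the filter and signatures, we turn a learner with membership queries into one that sees only random examples (Theorem 4.3).
- *Hardness without queries.* A short argument from LPN excludes learners of the latter kind. This gives the main result (Theorem 5.2).

The result does not cover the smaller class of decision trees with linear operations. Section 6 shows that no filter of this quality exists within that class.

### 1.1 Relations to Other Works

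The dependence on the distribution is already discussed in [KM93]. There the algorithm is compared with the quasi-polynomial distribution-free algorithm of Ehrenfeucht and Haussler [EH89] for ordinary trees, and with Bellare's extension to product distributions [Bel92]. The Fourier method was later extended to DNF formulas [Jac97], to agnostic learning [GKK08], and to certain non-product distributions [HK25]. All these extensions restrict the distribution. Our result shows that for $\mathcal F$ some restriction is necessary.

The closest negative result is that of Angluin and Kharitonov [AK95], who showed that membership queries do not help for DNF formulas if one-way functions exist. Section 4 follows their use of signatures. Their target rejects an input through a disjunction of overlapping terms, one for each possible error in the verification, and such a disjunction need not have small $L_1$ norm. Feldman [Fel09] showed that queries do not help in distribution-free *agnostic* learning, where the labels need not come from the class. Klivans and Sherstov [KS09] proved hardness for depth-3 arithmetic circuits from lattice assumptions, for learners that see only random examples. We know of no earlier hardness result that allows membership queries and arbitrary hypotheses, either for $\mathcal F$ or for disjoint unions of affine subspaces.

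Göös, Harms and Riazanov [GHR25] showed that rank one can be tested with constant error by a constant number of parities, while the exact test has exponential $L_1$ norm. Our filter concerns the range between these extremes. Lemma 3.1 is related to the separations between unambiguous DNF width and CNF width [Göö15, BBG+21]. Its use of nearly disjoint sets, few of which fit inside a forbidden set while the rest can be hit cheaply, is the idea behind the "everywhere almost-hittable" hypergraphs of [BBG+21]. We need a different statement and prove it directly.

Two further ingredients are standard. One is the encoding of a computation by a rank-one matrix, as in [ALM+98]. The other is the use of a decryption function as a hard target, as in [KV94].

### 1.2 Organization

Section 2 fixes the notation, the learning model and the assumptions. Section 3 constructs the filter. Section 4 eliminates membership queries, and Section 5 derives the hardness result. Section 6 proves two limitations on filters and lists open problems.

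## 2 Preliminaries

Vectors and matrices are over $GF(2)$ unless stated otherwise, and logarithms are to base 2. A *boolean* function takes values in $\{+1,-1\}$. We say that it *accepts* the inputs on which it is $+1$ and *rejects* the others.

### 2.1 Fourier Transform

For $z\in\{0,1\}^n$ let $\chi_z(x)=(-1)^{z\cdot x}$. Every real function on $\{0,1\}^n$ has a unique expansion $f=\sum_z\hat f(z)\chi_z$, and we put $L_1(f)=\sum_z|\hat f(z)|$. This is a norm, and it satisfies $L_1(fg)\le L_1(f)L_1(g)$ [KM93, Claim 4.9]. Composing $f$ with a linear map does not increase $L_1(f)$, since a character composed with a linear map is a character.

### 2.2 Flats and decision trees

A *flat* is a nonempty affine subspace. The indicator of a flat is a product of factors $(1\pm\chi_z)/2$, so its $L_1$ norm is at most 1. The complement of a flat in $\{0,1\}^n$ is a disjoint union of at most $n$ flats: classify a point by the first defining equation that it violates.

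We call a boolean function $f$ a *disjoint union of $s$ flats* if its rejected set is the union of at most $s$ pairwise disjoint flats $V_i$. In this case $f=1-2\sum_i 1_{V_i}$, which gives the following.

**Claim 2.1** *If $f$ is a disjoint union of $s$ flats, then $L_1(f)\le 2s+1$.*

A *parity tree* is a decision tree with linear operations, as in [KM93]. Each inner node branches on the sum modulo 2 of a subset of the variables, and each leaf is labeled $+1$ or $-1$. Its size is the number of leaves. The inputs that reach a given leaf, if there are any, form a flat.

Let $\varphi$ be a map from a vector space to an arbitrary set. The *cost* of $\varphi$ is the least number of parts in a partition of the space into flats on each of which $\varphi$ is constant.

**Claim 2.2**

1. *Composing $\varphi$ with a linear map on its input, or with any map on its output, does not increase the cost.*
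2. *Suppose that $\varphi$ has cost at most $s$, and that for each value $a$ of $\varphi$ the map $\psi_a$ has cost at most $s'$. Then $x\mapsto(\varphi(x),\psi_{\varphi(x)}(x))$ has cost at most $ss'$. In particular, the cost of a tuple of maps is at most the product of their costs.*

**Proof:** Linear preimages and intersections of flats are flats or empty. For (1), take preimages of the parts. For (2), intersect each part on which $\varphi=a$ with the parts for $\psi_a$. □

A column of a matrix is a *pivot* if it is not in the span of the columns before it. The number of pivots is the rank. Column $j$ is a pivot exactly when some combination of the rows has its first nonzero entry in position $j$. Thus the pivots are the *leading positions* of the nonzero vectors in the row space.

Let $\mathrm{piv}_k(Y)$ list the positions and the contents of the first $\min(k,\mathrm{rank}\,Y)$ pivots of $Y$.

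**Claim 2.3** *On $a\times d$ matrices, the map $\mathrm{piv}_k$ has cost at most $(d2^a)^k$.*

**Proof:** Each of the $k$ entries of the list is either absent or consists of a position and a nonzero column. So there are at most $(d(2^a-1)+1)^k\le(d2^a)^k$ values.

Fix a value $(j_1,y_1),\dots,(j_r,y_r)$. A matrix has this value exactly when column $j_i$ equals $y_i$ for each $i$, and every other column $j$ lies in the span of $\{y_i:j_i<j\}$. If $r=k$, the latter condition is imposed only for $j<j_k$. These conditions define a flat. □

### 2.3 Learning Model

We consider classes of boolean functions with a size measure, such as the $L_1$ norm, the number of flats, or the number of leaves. The learner receives $n$ and an integer bound $s$ on the size of the target $f:\{0,1\}^n\to\{+1,-1\}$. It can draw independent examples $(x,f(x))$, where $x$ has an arbitrary unknown distribution $D$. A learner *with queries* can also ask for $f(x)$ at any point $x$. The output is a circuit $h$.

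A class is *learnable* if for every constant $\gamma>0$ there is a randomized learner, running in time polynomial in $n$ and $s$, such that for all $f$ and $D$, with probability at least $1-\gamma$,
$$\Pr_{x\sim D}[h(x)\ne f(x)]\le\gamma .$$
By boosting [Sch90], this is equivalent both to the usual PAC definition and to weak learning with inverse polynomial advantage. It is also implied by exact learning with equivalence queries [Ang88]. Both facts remain true with membership queries, so our negative results apply to these models as well.

### 2.4 Cryptographic assumptions

Security is always against circuits of polynomial size.

**The LPN assumption.** Fix any constant $\eta\in(0,1/2)$. Let $z,a_1,a_2,\ldots$ be independent uniform vectors in $\{0,1\}^n$, and let $e_1,e_2,\ldots$ be independent bits that equal 1 with probability $\eta$. Then polynomially many pairs $(a_j,\ a_j\cdot z+e_j)$ cannot be distinguished from uniform pairs with non-negligible advantage.

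This assumption implies that one-way functions exist [BFKL93]. We use one-way functions only through the following result.

**Theorem 2.4 ([Rom90]; see [Gol04, Section 6.4])** *If one-way functions exist, there is a polynomial time signature scheme with the following properties. On security parameter $\kappa$ it generates keys $(pk,sk)$. The algorithms $\mathrm{Sign}$ and $\mathrm{Ver}$ are deterministic and stateless, and $\mathrm{Ver}(pk,x,\mathrm{Sign}(sk,x))=1$ for every message $x$ of length at most $\kappa$. A polynomial size circuit that is given $pk$ and an oracle for $\mathrm{Sign}(sk,\cdot)$ has negligible probability of producing a pair $(x,y)$ with $\mathrm{Ver}(pk,x,y)=1$ without having submitted $x$ to the oracle.*

## 3 A filter for rank one

An *$\varepsilon$-filter* is a distribution over boolean functions $g$ on $n\times n$ matrices with two properties:

- Every $g$ in its support accepts all matrices of rank at most one.
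- For each fixed matrix $X$ of rank at least two, $\Pr_g[g(X)=+1]\le\varepsilon$.

Matrices of large rank are easy to reject. If we multiply $X$ by a random matrix with $\ell$ rows, a matrix of rank $r$ collapses to rank at most one with probability about $2^{-\ell(r-1)}$. Once the number of columns has been reduced, examining the product costs only $2^{O(\ell)}$. For large $r$ the error is thus a large power of the inverse cost.

The problem lies with small ranks. For these we use many independent products, which we call blocks. Except with very small probability, half of the blocks preserve the rank. We cannot afford to examine all the blocks. However, a block that preserves the rank identifies a few columns from which the state of every other block can be found at little additional cost. This will allow us to reject by means of certificates that mention few blocks and exclude one another on *all* inputs.

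### 3.1 Disjoint certificates

We begin with the combinatorial part. Let $q$ be a prime power, and let $\Omega=GF(q)^3$ be a set of *positions*. Let $\Sigma$ be a finite alphabet in which each symbol has an integer *level*.

A set of words $\mathcal W\subseteq\Sigma^\Omega$ is *layered* if each $w\in\mathcal W$ has a symbol $\mathrm{top}(w)$ such that

- $\mathrm{top}(w)$ occupies at least half of the positions of $w$;
- all other symbols of $w$ have strictly smaller level; and
- distinct words of $\mathcal W$ have distinct top symbols.

**Lemma 3.1** *Let $\mathcal W$ be layered. There are a subset $\mathcal W_0\subseteq\mathcal W$ and sets $S_w\subseteq\Omega$, for $w\in\mathcal W_0$, with the following properties.*

1. *$|S_w|\le4q^2$, and $w$ has its top symbol at some position of $S_w$.*
2. *The sets $K_w=\{v\in\Sigma^\Omega: v\text{ agrees with }w\text{ on }S_w\}$ are pairwise disjoint.*
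3. *Every word of $\mathcal W$ belongs to some $K_w$.*

**Proof:** For $u=(\alpha,\beta)\in GF(q)^2$ define a plane and a line by
$$P_u=\{(x,y,\alpha x+\beta y):x,y\in GF(q)\},\qquad Q_u=\{(\alpha,\beta,z):z\in GF(q)\}.$$
The lines partition $\Omega$. Two distinct planes meet in $q$ points, so any $q$ of the planes cover at least
$$q\cdot q^2-\binom q2q>\frac{q^3}{2}\tag{1}$$
positions.

We go through the words of $\mathcal W$ in nondecreasing order of the level of their top symbols. If the current word $w$ lies in a set $K_{w'}$ that has already been defined, we skip it. Otherwise we add it to $\mathcal W_0$. Since $w\in K_w$, this ensures property (3).

To define $S_w$, call a position *marked* if $w$ has its top symbol there. Choose an index $u(w)$ such that the line $Q_{u(w)}$ contains a marked position. Let $U(w)$ be the set of indices $u$ for which $P_u$ contains no marked position. At most half of the positions are unmarked, so inequality (1) gives $|U(w)|\le q-1$. The set $S_w$ consists of

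- (a) all of $P_{u(w)}$ and $Q_{u(w)}$;
- (b) one marked position of $P_u$, for each $u\notin U(w)$;
- (c) all of $Q_u$, for each $u\in U(w)$;
- (d) for each earlier $w'\in\mathcal W_0$ such that $u(w')\in U(w)$ and $w'$ agrees with $w$ on $Q_{u(w')}$, one position of $S_{w'}$ at which $w$ and $w'$ differ.

The positions in (d) exist because $w\notin K_{w'}$.

For each $u\in U(w)$, at most one word $w'$ with $u(w')=u$ occurs in (d). Indeed, $\mathrm{top}(w')$ appears in $w'$ on $Q_u$, and it is the only symbol of highest level there. Since $w'$ agrees with $w$ on $Q_u$, the word $w$ determines $\mathrm{top}(w')$, and hence $w'$. Therefore
$$|S_w|\le(q^2+q)+q^2+(q-1)q+(q-1)\le4q^2 .$$
By (a), the set $S_w$ contains a marked position. This proves property (1).

For property (2), let $w'$ precede $w$ in $\mathcal W_0$, and put $u=u(w')$. We must find a position of $S_w\cap S_{w'}$ at which the two words differ.

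Suppose that $u\notin U(w)$. By (b), the set $S_w$ contains a position of $P_u\subseteq S_{w'}$ at which $w$ has the symbol $\mathrm{top}(w)$. This symbol does not occur in $w'$, because it differs from $\mathrm{top}(w')$ and its level is at least that of $\mathrm{top}(w')$.

Suppose that $u\in U(w)$. Then $Q_u\subseteq S_w\cap S_{w'}$, by (c) and (a). Either the words differ on $Q_u$, or (d) supplies the required position. □

### 3.2 Matrices of small rank

Let $k\ge4$ be a power of two. For the rest of this section put
$$q=k^2,\qquad M=|\Omega|=k^6,\qquad m=4k^7,\qquad \ell=2k^{12},\qquad d=2k^{13}.$$
All implied constants are absolute.

Consider matrices $Y$ with $d$ columns that are formed by stacking $M$ *blocks* $Y_b$, $b\in\Omega$, of $m$ rows each. Call $Y$ *regular* if its rank $r$ satisfies $2\le r\le k$ and at least half of its blocks have rank $r$.

We associate a word with every $Y$, regular or not. Let $V_c$ be the row space of $Y_c$. For a set $J$ of columns, let $V_c|_J$ be the projection of $V_c$ to the coordinates in $J$. Let $J_b$ be the set of the first $\min(k,\mathrm{rank}\,Y_b)$ pivots of $Y_b$. The *symbol* of block $b$ is
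$$\sigma_b(Y)=\Big(J_b,\ \big(V_c|_{J_b}\big)_{c\in\Omega}\Big),$$
and its level is $|J_b|$. Thus a block records its own pivots and the row spaces of all the blocks on those columns. Write $\sigma(Y)=(\sigma_b(Y))_{b\in\Omega}$.

**Lemma 3.2** *Each map $\sigma_b$ has cost $2^{O(k^8)}$.*

**Proof:** The set $J_b$ is determined by $\mathrm{piv}_k(Y_b)$, which has cost at most $(d2^m)^k$ by Claim 2.3.

Now fix a set $J$ of at most $k$ columns and a block $c$. Restrict $Y_c$ to the columns in $J$ and transpose it. The result has at most $k$ rows and $m$ columns, and its pivot columns span $V_c|_J$. So the map $Y\mapsto V_c|_J$ has cost at most $(m2^k)^k$. By Claim 2.2, the cost of $\sigma_b$ is at most
$$(d2^m)^k\,(m2^k)^{kM}=2^{O(k^8)} .$$
□

**Lemma 3.3** *The set $\mathcal W=\{\sigma(Y):Y\text{ is regular}\}$ is layered, and all its top symbols have level at least two.*

**Proof:** Let $Y$ be regular, with rank $r$, row space $V$ and set of pivots $J$. Define
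$$\tau=\big(J,(V_c|_J)_{c\in\Omega}\big),$$
a symbol of level $r\ge2$. Every block has rank at most $r\le k$, so $J_b$ is the set of all the pivots of $Y_b$. If $Y_b$ has rank $r$, then $V_b=V$, so $J_b=J$ and $\sigma_b(Y)=\tau$. This happens for at least half of the blocks. The symbols of the other blocks have level less than $r$. We take $\tau$ as the top symbol.

It remains to show that $\tau$ determines the whole word. The leading position of a nonzero $v\in V$ belongs to $J$. Hence $v|_J$ is nonzero and has the same leading position as $v$. It follows that $J_b$ is the set of leading positions of the nonzero vectors of $V_b|_J$. So $J_b$ is a subset of $J$ that is determined by $\tau$. Each space $V_c|_{J_b}$ is a projection of $V_c|_J$, and is therefore determined by $\tau$ as well. □

**Lemma 3.4** *There is a set $R$ of matrices, which is a disjoint union of $2^{O(k^{12})}$ flats, such that $R$ contains every regular matrix and no matrix of rank at most one.*

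**Proof:** Let $\Sigma$ consist of all values of all the maps $\sigma_b$. By Lemma 3.2, $|\Sigma|\le M\cdot2^{O(k^8)}=2^{O(k^8)}$. Apply Lemma 3.1 to the set $\mathcal W$ of Lemma 3.3, and let
$$R_w=\{Y:\sigma(Y)\in K_w\},\qquad R=\bigcup_{w\in\mathcal W_0}R_w .$$
The sets $R_w$ are pairwise disjoint, and their union contains all regular matrices. A matrix in $R_w$ has a symbol of level at least two, and hence a block of rank at least two.

Membership in $R_w$ is determined by at most $4q^2=4k^4$ of the maps $\sigma_b$. By Lemma 3.2 and Claim 2.2, the set $R_w$ is a disjoint union of $\big(2^{O(k^8)}\big)^{4k^4}=2^{O(k^{12})}$ flats. Finally, $|\mathcal W_0|\le|\Sigma|$, because the top symbols are distinct. □

### 3.3 The filter

The filter is given in Figure 1. Its random matrices are chosen once, and the same choice is used for all inputs.

> **Choose** independent uniform matrices: $C$ of size $n\times d$, $B$ of size $\ell\times n$, and $A_b$ of size $m\times n$ for each $b\in\Omega$.
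>
> **On input** an $n\times n$ matrix $X$:
>
> 1. If $BXC$ has rank at least two, reject.
> 2. Form the matrix $Y$ with blocks $Y_b=A_bXC$. If $Y\in R$, reject.
> 3. Otherwise accept.

Figure 1: The random function $g$.

**Lemma 3.5** *The function of Figure 1 is a $2^{-k^{13}}$-filter, and it is always a disjoint union of $2^{O(k^{12})}$ flats.*

**Proof:** The outcome of step 1 is determined by $\mathrm{piv}_2(BXC)$, so it has cost at most $(d2^\ell)^2=2^{O(k^{12})}$. Take a corresponding partition into flats. Keep the parts that are rejected in step 1, and intersect each remaining part with the preimages of the flats of $R$ under the linear map $X\mapsto Y$. This expresses the rejected set as a disjoint union of $2^{O(k^{12})}$ flats.

If $X$ has rank at most one, then so do $BXC$ and $Y$, and $X$ is accepted.

Now fix $X$ of rank at least two, and choose two independent rows of $X$. Each of their three nonzero combinations is mapped to zero by $C$ with probability $2^{-d}$. Hence
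$$\Pr[\mathrm{rank}(XC)\le1]\le3\cdot2^{-d}\le2^{-k^{13}-1}.$$
Fix a matrix $C$ for which $r=\mathrm{rank}(XC)\ge2$. It suffices to bound the conditional probability of acceptance by $2^{-k^{13}-1}$.

Suppose that $r>k$. The images under $B$ of $k$ independent columns of $XC$ form a uniform $\ell\times k$ matrix. At most $2^{\ell+k}$ such matrices have rank at most one. So $X$ passes step 1 with probability at most
$$2^{\ell+k-\ell k}=2^{2k^{12}+k-2k^{13}}\le2^{-k^{13}-1}.$$

Suppose that $2\le r\le k$. The block $Y_b$ has rank less than $r$ only if $A_b$ maps some nonzero vector in the column space of $XC$ to zero. This has probability at most $2^{k-m}$, independently for different $b$. The probability that it happens for at least half of the blocks is at most
$$2^M\,2^{(k-m)M/2}=2^{k^6+k^7/2-2k^{13}}\le2^{-k^{13}-1}.$$
Outside this event, at least half of the blocks have rank $r$. The rows of $Y$ lie in the row space of $XC$, so $Y$ also has rank $r$. Thus $Y$ is regular, and $X$ is rejected. □

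Given $\varepsilon$, let $k\ge4$ be the least power of two with $k^{13}\ge\log(1/\varepsilon)$. Lemma 3.5 and Claim 2.1 then give the result of this section.

**Theorem 3.6** *For every $n$ and every $\varepsilon\in(0,1/2)$ there is an $\varepsilon$-filter on $n\times n$ matrices in which every function $g$ is a disjoint union of*
$$2^{O(\log^{12/13}(1/\varepsilon))}$$
*flats. A bound of the same form holds for $L_1(g)$. The implied constant is absolute.*

## 4 Eliminating membership queries

Let $c$ be a boolean function on $\{0,1\}^n$ that we wish to learn from random examples. We embed $c$ in a function on matrices for which membership queries can be answered without knowing $c$.

Fix keys $(pk,sk)$ of the scheme in Theorem 2.4, with security parameter $\kappa\ge n$. Write $\mathrm{Ver}(pk,x,y)$, for $x\in\{0,1\}^n$, as a circuit of NAND gates of fan-in two. Its inputs are the constant 1, the bits of $x$, and the bits of the signature $y$. Number its wires $0,\dots,t-1$, where wire 0 carries the constant and $t=poly(\kappa)$. Let $o$ be the output wire, and let $u(x,y)\in\{0,1\}^t$ be the column vector of all wire values.

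Let $H$ be the flat of $t\times t$ matrices defined by
$$X=X^{\mathsf T},\qquad X_{00}=X_{0o}=1,\qquad X_{0i}=1+X_{ab}\ \text{ for each gate } i=\mathrm{NAND}(a,b).$$
Let $\mathrm{msg}(X)\in\{0,1\}^n$ consist of the entries of row 0 at the wires of $x$. This is a linear map.

**Lemma 4.1** *The matrices of rank at most one in $H$ are exactly the matrices $u(x,y)u(x,y)^{\mathsf T}$ with $\mathrm{Ver}(pk,x,y)=1$.*

**Proof:** These matrices satisfy the equations of $H$. Conversely, let $X\in H$ have rank at most one. Since $X_{00}=1$, we have $X_{ab}=X_{a0}X_{0b}$ for all $a,b$. By symmetry $X=uu^{\mathsf T}$, where $u_a=X_{0a}$. The equations now say that $u_0=u_o=1$ and that $u_i=1+u_au_b$ at each gate. So $u$ lists the wire values of an accepting computation. □

For a function $g$ in the support of a filter on $t\times t$ matrices, define
$$f_g(X)=\begin{cases}+1&\text{if }X\in H,\ c(\mathrm{msg}(X))=+1\text{ and }g(X)=+1,\\-1&\text{otherwise.}\end{cases}$$
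Also define $\mathrm{Enc}(x)=uu^{\mathsf T}$, where $u=u(x,\mathrm{Sign}(sk,x))$. A filter accepts all matrices of rank one, so
$$f_g(\mathrm{Enc}(x))=c(x)\qquad\text{for all }x\text{ and }g.\tag{2}$$

**Lemma 4.2** *Let $g$ be a disjoint union of $s'\ge1$ flats.*

1. *If $L_1(c)\le s$, then $L_1(f_g)\le(s+1)(s'+1)+1$.*
2. *If $c$ has a parity tree of size $s$, then $f_g$ is a disjoint union of $t^2+ss'$ flats.*

**Proof:** For (1), write
$$f_g=1_H\cdot(1+c\circ\mathrm{msg})\cdot\frac{1+g}{2}-1 .$$
The three factors have norms at most $1$, $s+1$ and $s'+1$.

For (2), the complement of $H$ contributes at most $t^2$ flats. The leaves of the tree, applied to $\mathrm{msg}(X)$, partition $H$ into at most $s$ flats. Each one labeled $-1$ is rejected entirely. In each one labeled $+1$, the rejected set is the intersection with the flats of $g$, which contributes at most $s'$ flats. □

**Theorem 4.3** *Assume that one-way functions exist.*

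1. *If boolean functions are learnable with queries in time polynomial in $n$ and their $L_1$ norm, then they are so learnable without queries.*
2. *If disjoint unions of flats are learnable with queries, then parity trees are learnable without queries.*

**Proof:** We prove both parts together. Fix $\gamma\in(0,1)$, and let $\mathcal A$ be the assumed learner with parameter $\gamma/2$. We construct a learner $\mathcal B$ without queries. Its target $c$ has $n$ variables and size at most $s$, where size means $L_1$ norm in part (1) and tree size in part (2). Its examples have distribution $D$.

*Parameters.* Put $\kappa=n+s+\kappa_0$, for a sufficiently large constant $\kappa_0$. By adding unused gates, we may assume that $t$ is a fixed polynomial in $\kappa$. We will run $\mathcal A$ on $t^2$ variables with the size bound
$$S=t^2+(\kappa+1)^2+1 .$$
Let $T=poly(\kappa)$ bound its running time with these parameters. Only now choose the error of the filter, $\varepsilon=\gamma/(4T)$. By Theorem 3.6 there is an $\varepsilon$-filter whose functions are disjoint unions of $2^{O(\log^{12/13}\kappa)}$ flats. This number is at most $\kappa$ when $\kappa_0$ is large. By Lemma 4.2, every $f_g$ is then a legal target for $\mathcal A$ with size bound $S$.

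*The learner.* The algorithm $\mathcal B$ generates keys and simulates $\mathcal A$ for at most $T$ steps, as follows.

- When $\mathcal A$ requests an example, $\mathcal B$ draws $(x,c(x))$, records it, and returns $(\mathrm{Enc}(x),c(x))$.
- When $\mathcal A$ queries $X$, the algorithm $\mathcal B$ checks whether $X\in H$, whether $X$ has rank one, and whether $\mathrm{msg}(X)$ has been recorded. If all three hold, it returns the recorded label. Otherwise it returns $-1$.
- When $\mathcal A$ outputs $h$, the algorithm $\mathcal B$ outputs a circuit for $h\circ\mathrm{Enc}$.

This takes polynomial time. Note that $\mathcal B$ never chooses or evaluates $g$.

*Correctness.* For the analysis, draw $g$ from the filter, independently of everything else. Compare the simulated run with a true run of $\mathcal A$ on $f_g$, using the same keys, coins and examples. By (2), these are correctly labeled examples from the distribution $\mathrm{Enc}(D)$. With probability at least $1-\gamma/2$, the true run outputs a circuit $h$ with error at most $\gamma/2$ under this distribution. By (2) again, $h\circ\mathrm{Enc}$ has the same error with respect to $c$ and $D$.

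The two runs coincide unless some answer in the simulated run differs from $f_g$. Queries outside $H$ are answered correctly, and so are queries of rank one in $H$ with a recorded message. A wrong answer therefore requires one of two events in the simulated run.

The first event is a query $X$ of rank at least two with $g(X)=+1$. The simulated run is independent of $g$ and makes at most $T$ queries. So this event has probability at most $T\varepsilon=\gamma/4$.

The second event is a query $X\in H$ of rank one whose message has not been recorded. By Lemma 4.1, row 0 of $X$ then contains a valid signature on a message that has not been signed. Suppose that, for infinitely many $\kappa$, this event has probability more than $\gamma/4$ for some $n,s,c$ and $D$. By averaging, we can fix a sequence of $T$ labeled examples for which this remains true. A polynomial size circuit that contains these examples can carry out the simulation from $pk$ and a signing oracle, and stop at the first such query. This contradicts Theorem 2.4. Hence the second event has probability at most $\gamma/4$ when $\kappa_0$ is large.

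Altogether, $\mathcal B$ has error at most $\gamma$ with probability at least $1-\gamma$. □

## 5 Hardness of learning

It remains to exclude learning from random examples. The hard target decrypts a bit that has been repeated and masked with noisy parities.

**Lemma 5.1** *Under the LPN assumption, parity trees are not learnable without queries.*

**Proof:** Suppose that $\mathcal B$ is such a learner, with $\gamma=1/10$. Let $r=2\lceil\log n\rceil+1$. For an $r\times n$ matrix $Z$, define
$$c_Z(a,b)=(-1)^{\mathrm{Maj}(b+Za)},\qquad a\in\{0,1\}^n,\ b\in\{0,1\}^r .$$
This function has a parity tree of size $2^r\le8n^2$. Choose an integer constant $p\ge1$ such that $\mathcal B$ runs in time at most $n^p$ with these parameters, for large $n$. Put $\eta=2^{-p-3}$.

Consider $n^p+1$ pairs $(a_j,b_j)$ with $b_j=Za_j+e_j$. Here $Z$ and the $a_j$ are uniform, and all bits of the $e_j$ are independent and equal 1 with probability $\eta$. By the LPN assumption, these pairs are indistinguishable from uniform pairs. To see this, replace the $r$ coordinates of the $b_j$ by uniform bits, one coordinate at a time. In each step the reduction chooses the other rows of $Z$ itself.

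We now give a distinguisher. It chooses independent uniform bits $y_j$, and forms the points $x_j=(a_j,\ b_j+(y_j,\dots,y_j))$ with labels $(-1)^{y_j}$. It runs $\mathcal B$ for at most $n^p$ steps on the first $n^p$ of them. It then checks whether the hypothesis predicts the last label, using a constant hypothesis if $\mathcal B$ has produced none.

If the pairs are uniform, the last label is independent of the last point and of all the earlier examples. The prediction is then correct with probability exactly $1/2$.

Now suppose that $b_j=Za_j+e_j$. For fixed $Z$, the points $x_j$ are independent and identically distributed. The label of $x_j$ equals $c_Z(x_j)$ unless most bits of $e_j$ are 1, which has probability at most
$$2^r\eta^{r/2}=(4\eta)^{r/2}\le n^{-p-1}.$$
So all the labels agree with $c_Z$, except with probability at most $2/n$. The guarantee of $\mathcal B$ then shows that the prediction is correct with probability at least $4/5-2/n$. This contradicts the LPN assumption. □

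A *depth-3 arithmetic circuit* over $GF(2)$ is a sum of products of affine forms. We regard it as a boolean function on $\{0,1\}^n$, so queries to it are points of $\{0,1\}^n$. We can now state the main result.

**Theorem 5.2** *Under the LPN assumption, none of the following classes is learnable under arbitrary distributions in polynomial time, even with membership queries and with arbitrary circuits as hypotheses.*

1. *Disjoint unions of polynomially many flats.*
2. *Boolean functions $f$ on $n$ variables with $L_1(f)\le n^\alpha$, for any fixed $\alpha>0$.*
3. *Depth-3 arithmetic circuits of polynomial size over $GF(2)$.*

**Proof:** The LPN assumption gives one-way functions. So Theorem 4.3(2) and Lemma 5.1 exclude a learner for disjoint unions of $s$ flats that runs in time polynomial in $n$ and $s$.

For a disjoint union of $s$ flats, we can add irrelevant variables until their total number $n'$ satisfies $2s+1\le(n')^\alpha$. Here $n'$ is polynomial in $n$ and $s$. Examples are padded with zeros, queries are answered by ignoring the new variables, and the new variables are set to zero in the hypothesis. Thus the problem stays hard when $2s+1\le n^\alpha$. This gives (1), and by Claim 2.1 it gives (2).

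For (3), the indicator of a flat is a product of at most $n$ affine forms. The indicator of a disjoint union is the sum modulo 2 of the indicators of its parts. □

The LPN assumption is needed only for Lemma 5.1 and for the existence of one-way functions. The theorem therefore also holds if one-way functions exist and ordinary decision trees are hard to learn from random examples. For evidence of the latter from lattice assumptions, see [Var26].

## 6 Extensions and Open Problems

The filter of Theorem 3.6 *rejects* a union of few flats. The next claim shows that it cannot also *accept* a union of few flats. In particular, for large $n$, a filter made of parity trees needs size $\Omega(\varepsilon^{-1/2})$.

**Claim 6.1** *Suppose that every function in an $\varepsilon$-filter on $n\times n$ matrices accepts a set that is a union of at most $s$ flats. Then $s^{-2}\le\varepsilon+2^{4-n}$.*

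**Proof:** Let $X_i=a_ib_i^{\mathsf T}$ for $i=1,2,3$, where the six vectors are independent and uniform, and let $X=X_1+X_2+X_3$. For a fixed $g$, assign each matrix of rank at most one to an accepted flat that contains it. By convexity, the three $X_i$ are assigned to the same flat with probability at least $s^{-2}$. In that case $X$ lies in this flat and is accepted.

On the other hand, $X$ has rank three unless the $a_i$ or the $b_i$ are linearly dependent, which has probability at most $14\cdot2^{-n}$. Since $X$ is independent of $g$, it is accepted with probability at most $\varepsilon+2^{4-n}$. □

The bound of Theorem 3.6 has the right form, apart from the value of the exponent.

**Claim 6.2** *In Theorem 3.6, the exponent $12/13$ cannot be replaced by a constant smaller than $1/2$, even in the bound on $L_1(g)$.*

**Proof:** Take $\varepsilon=2^{-n^2}$. There are fewer than $2^{n^2}$ matrices of rank at least two, so some $g$ in the support of the filter rejects all of them. This $g$ accepts exactly the matrices of rank at most one. By [GHR25, Corollary 15], it has $L_1(g)=2^{\Omega(n)}=2^{\Omega(\sqrt{\log(1/\varepsilon)})}$. □

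The main problem left open is whether parity trees of polynomial size are learnable with membership queries under arbitrary distributions. They contain ordinary decision trees, which are learnable [Bsh95], and they are contained in the class of Theorem 5.2(1). Claim 6.1 shows that a hardness proof for them cannot come from a better filter.

It is also open to find the best exponent in Theorem 3.6, between $1/2$ and $12/13$. Finally, our lower bound for $\mathcal F$ is only superpolynomial. We do not know whether $\mathcal F$ can be learned with queries under arbitrary distributions in quasi-polynomial time.
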